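# Online Allocation and Learning with Correlated and Heterogeneous Strategic Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner allocates $T$ items, one per round and without payments, to $n$ strategic agents who are owed prescribed shares. The distribution of their valuations is unknown. For valuations that are i.i.d. across agents, Yin, Agrawal and Zeevi bounded both individual regret and the gain from misreporting by $O(\sqrt{nT\log(nT/\delta)})$. They left correlated and heterogeneous valuations open. We give one mechanism that improves both bounds to $O(\sqrt{T\log n\,\log(T/\delta)})$ and handles both extensions. It needs only a partition of the agents into classes within which valuations are exchangeable. Under independence, classes of size two suffice. Under arbitrary correlation, the regret bound is unchanged and the incentive bound acquires a per-round term that is exponentially small in the class size. Such a term is unavoidable: for $n$ exchangeable agents with equal shares, the smallest worst-case per-round gain compatible with sublinear regret is $\Theta(2^{-n})$. We also bound the gain of coalitions that observe everyone's valuations.

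## 1 Introduction

In a basic online allocation problem, items arrive over $T$ rounds and agent $i$ is entitled to a fraction $p_i^*$ of them. The planner wants each item to go to an agent who values it highly, and must decide before seeing later items.

The problem is harder when the planner has to learn the valuation distribution from the reports of selfish agents. Yin, Agrawal and Zeevi [1] solved it for valuations that are i.i.d. across agents. Their mechanism stops if one agent's reports have a different empirical distribution from the others' reports.

This safeguard fails under correlation. For example, take two agents with equal shares, and let $X_1$ be uniform on $[0,1)$. Let $X_2=X_1\pm\frac14$, with the sign chosen so that both values lie in the same half of the interval. The pair is exchangeable, and awarding each item to the higher value gives each agent $5T/16$ in expectation.

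Agent 1, however, can compute $X_2$. Suppose she reports $X_2+\epsilon$ in the upper half and $X_2-\epsilon$ in the lower half, wrapping around within each half. Her reports are still uniform, and she still wins half of the items. As $\epsilon\to0$, her utility rises to $3T/8$, while welfare falls from $5T/8$ to $T/2$.

Our main contribution is a mechanism that tests the joint behavior of the reports. It strengthens the guarantees of [1] in three ways:

1. In the original model, the factor $\sqrt n$ becomes $\sqrt{\log n}$.
2. Valuations may differ between classes of agents and may be arbitrarily correlated.
3. Deviations may be made by coalitions that see all current valuations.

We also prove a lower bound which, for one class with equal shares, determines the cost of correlation up to an absolute constant.

**Organization.** Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the algorithm and Theorems 1–3. Section 5 explains the proofs, and Section 6 reduces the upper bounds to lemmas. The remaining proofs are in the appendix. Section 7 discusses limitations.

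## 2 Literature review

With known, independent distributions, repetition can replace money. Jackson and Sonnenschein [2] restrict the frequencies of reports, and Gorokh, Banerjee and Iyer [3] use artificial currency. Blanchard and Jaillet [4] obtain exact incentive compatibility with distribution-dependent rates. All of these mechanisms take the distributions as input.

Later work on unknown distributions uses an additional instrument or a different benchmark. Dai, Blanchard and Jaillet [5] audit true values, and Dai, Golrezaei and Jaillet [6] use payments. Csóka [7] and Lin et al. [8] protect each agent against arbitrary behavior by the others. They assume independence across agents, and their benchmarks depend on the agent's own distribution rather than on the welfare-maximizing policy. We know of no earlier guarantee for the benchmark of [1] with unknown correlation, or with logarithmic dependence on $n$.

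Several of our ingredients come from earlier work.

- From [1] we take the doubling epochs, the division into learner and detector, test (T4), and the flow argument in Lemma 1(b).
- Controlling an agent through her externality is the Vickrey–Clarke–Groves principle, used without money in [3, 7, 8].
- Alternating binomial weights like those in (1) appear in Goodman's estimator [9] and in the VCG rebates of Guo and Conitzer [10] and Moulin [11]. Those rebates also have exponentially small loss.
- The geometric weights in (2) are those of Good and Toulmin [12].
- Approximating a maximum from lower-order marginals, with parity as the obstruction, is the subject of approximate inclusion–exclusion [13].

## 3 Problem formulation

### The offline problem

The valuation vector $\mathbf X$ has distribution $\mathbf F$ on $[0,1]^n$. For values in $[0,\bar x]$, multiply the upper bounds by $\bar x$. The shares $p_i^*$ sum to one and each $p_i^*T$ is a positive integer, so $n\le T$.

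The agents are partitioned into $g$ known *classes*, each of size at least two. We assume only that $\mathbf F$ is invariant under permutations within each class. Define
$$H=\sum_{\text{classes }G}\ \sum_{a=1}^{|G|}\frac1a\ \le\ \min\{n,\ g(1+\log n)\}.$$
The model of [1] has one class and independent coordinates. We call one class with equal shares the *symmetric case*.

The offline problem is to maximize $\mathbb E[X_{\pi(\mathbf X)}]$ over randomized policies $\pi$ with $\mathbb P(\pi(\mathbf X)=i)=p_i^*$ for all $i$. Since we allow atoms, we build tie-breaking into the policies.

**Definition 1 (Greedy policy).** Let $\lambda_j=(\ell_j,\mu_j)\in\mathbb R^2$ for $j\in[n]$. Draw independent uniform *tags* $\xi_j\in[0,1]$. Agent $j$ has *score* $(X_j,\xi_j)+\lambda_j$, and the lexicographically highest score wins.

Scores are almost surely distinct. Write $p_j(\lambda)$ for the probability that $j$ wins, and $u_j(\lambda)=\mathbb E[X_j\mathbf 1\{j\text{ wins}\}]$.

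**Lemma 1.** *The following hold for every distribution $\mathbf F$ on $[0,1]^n$.*

*(a) Some greedy policy $\lambda^*(\mathbf F)$ has $p(\lambda^*)=p^*$ and $\ell\in[0,1]^n$. It solves the offline problem.*

*(b) For all $\lambda,\lambda'$ and $j$, we have $|u_j(\lambda)-u_j(\lambda')|\le\frac12\|p(\lambda)-p(\lambda')\|_1$.*

Thus $u_j^*=u_j(\lambda^*(\mathbf F))$ does not depend on the choice of $\lambda^*$. It equals the benchmark of [1] whenever their deterministic policy meets the shares.

### The online problem: incentives and regret

The vectors $\mathbf X_1,\dots,\mathbf X_T$ are independent draws from the unknown $\mathbf F$. In round $t$ the planner sees reports $\tilde{\mathbf X}_t\in[0,1]^n$ and then allocates the item. Agent $i$ may receive at most $p_i^*T$ items, and her utility is the sum of her true values for them. As in [1], the planner may stop allocating.

A *private deviation* by agent $i$ chooses her report as a randomized function of $X_{i,t}$ and everything that happened before round $t$. An *informed deviation* by a coalition $C$ chooses its members' reports jointly, and may also use the whole vector $\mathbf X_t$. Deviations may depend on $\mathbf F$. All other agents are truthful.

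**Definition 2 (Approximate BIC).** The *gain* of a deviation is the deviators' total utility minus their total utility in a truthful run on the same valuations. A mechanism is $(\alpha,\delta)$-approximately Bayesian incentive compatible (BIC) if every private deviation gains at most $\alpha$ with probability at least $1-\delta$.

**Definition 3 (Individual regret).** $\mathrm{Regret}_i(T)$ is $Tu_i^*$ minus the realized utility of agent $i$ when everyone is truthful.

## 4 Algorithm and main results

Epoch $q\ge0$ consists of the rounds $t\le T$ with $2^q\le t<2^{q+1}$. For $\delta\in(0,1)$, put
$$L=\log(2T/\delta),\qquad B_q=64\sqrt{2^qHL},\qquad \Gamma=220\sqrt{THL}.$$
Then $\sum_qB_q\le\Gamma$.

The *learner* selects one greedy policy $\lambda$ per epoch. The *detector* simulates that policy on shuffled reports. The following objects all depend on the current $\lambda$.

If agent $j$ is selected while holding value $y$, the *outcome* is $o(j,y)=(\mathbf e_j,y\mathbf e_j)\in\mathbb R^{2n}$. The expected truthful outcome is $\theta=(p(\lambda),u(\lambda))$.

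Call $I\subseteq[n]$ *fillable without $C$* if $|I\cap G|\le|G\setminus C|$ for every class $G$. In a *replay of $x$ on $I$ without $C$*, the members of each $I\cap G$ receive entries of $(x_j)_{j\in G\setminus C}$, drawn uniformly without replacement. They then receive fresh tags and are scored. An agent's *rank* in a set is the number of its members with a higher score.

**All reports.** Let $S(x)$ be the expected outcome of the top scorer in a replay on $[n]$ without $\emptyset$. Write $S^{\mathrm p}(x)$ for its first $n$ coordinates.

**Omitting one agent.** Let $C=\{i\}$, where $i$ lies in a class $G$ of size $s$. Obtain $I$ by deleting a uniformly random member of $G$ from $[n]$, and replay on $I$ without $C$. The member of rank $r$ in $I\cap G$ competes against all agents outside $G$. Let $A_r(x)$ be the expected outcome of the top scorer in this contest, and set
$$S^{\{i\}}(x)=\frac{s}{s-1}\sum_{r=0}^{s-2}(-1)^r\,\frac{\mathbb P(h>r)}{\binom{s-2}{r}}\,A_r(x).\tag{1}$$
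In the symmetric case, take $h\sim\mathrm{Bin}(n-1,\frac12)$ and $\beta_{\{i\}}=2^{2-n}$. Otherwise take the constant $h=\lfloor s/2\rfloor$ and $\beta_{\{i\}}=2/\binom{s-1}{\lfloor s/2\rfloor}$.

**Omitting several agents.** For $|C|\ge2$, include each agent in $I$ independently with probability $2/3$, and replay on $I$ without $C$. Let $A_r(x)$ be the expected outcome of the agent of rank $r$ in $I$. The outcome counts as zero if $I$ is not fillable or $|I|\le r$. Set
$$S^C(x)=\frac32\sum_{r\ge0}\Big(-\frac12\Big)^rA_r(x),\qquad \beta_C=6\,\mathbb P(I\text{ is not fillable without }C).\tag{2}$$

In both cases $S^C(x)$ does not depend on the coordinates in $C$. Finally, let $\mathcal V$ consist of the $2n$ coordinate vectors of $\mathbb R^{2n}$ and the vector $v_0=(\ell,\mathbf 1)$.

> **Algorithm 1 (Allocation).** In each epoch $q$:
>
> 1. If $q=0$ or we are in the symmetric case, set $\lambda=0$. Otherwise, let $\hat{\mathbf F}$ be the law of a uniformly chosen report vector of epoch $q-1$, permuted uniformly within each class. Set $\lambda=\lambda^*(\hat{\mathbf F})$.
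> 2. In each round $t$ of the epoch:
>    - Collect the reports and then draw tags. Let $w_t$ be the top scorer, called the *nominal winner*, and let $O_t=o(w_t,\tilde X_{w_t,t})$.
>    - If Algorithm 2 rejects, stop without allocating this or any later item.
>    - If $w_t$ holds fewer than $p_{w_t}^*T$ items, give her the item. Otherwise *redirect* it to an agent $j$ who holds fewer than $p_j^*t$ items.

Such a $j$ exists because only $t-1$ items have been allocated.

> **Algorithm 2 (Detection).** Let $B=B_q$. Sums run over the $m$ rounds of the current epoch so far, including the present one. Reject unless all of the following hold.
>
> - **(T1)** $\big\|\sum_t(S^{\mathrm p}(\tilde{\mathbf X}_t)-p^*)\big\|_1\le2B$.
> - **(T2)** $\big|\sum_t\langle v,O_t-S(\tilde{\mathbf X}_t)\rangle\big|\le2B$ for all $v\in\mathcal V$.
> - **(T3)** $\big\|\sum_t(S(\tilde{\mathbf X}_t)-S^C(\tilde{\mathbf X}_t))\big\|_1\le2\sqrt{|C|}\,B+\beta_Cm$ for all $C\ne\emptyset$.
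> - **(T4)** $\sup_y\big|\sum_t(\mathbf 1\{\tilde X_{i,t}\le y\}-\mathbf 1\{\tilde X_{j,t}\le y\})\big|\le2B$ for all classmates $i,j$.

The algorithm is not told whether valuations are independent.

**Theorem 1 (Incentives).** *Under Algorithm 1, for each fixed deviation, the applicable bound below holds with probability at least $1-\delta$.*

*(a) If the coordinates of $\mathbf F$ are independent, a private deviation gains at most $47\Gamma$. Hence the mechanism is $\big(O(\sqrt{HT\log(T/\delta)}),\delta\big)$-approximately BIC.*

*(b) Under arbitrary correlation, an informed deviation by one agent $i$ in a class of size $s$ gains at most*
$$27\Gamma+4\beta_{\{i\}}T=O\big(\sqrt{HT\log(T/\delta)}+\sqrt s\,2^{-s}T\big).$$
*In the symmetric case this bound is $27\Gamma+2^{4-n}T$.*

*(c) Let $d$ be the smallest class size. Under arbitrary correlation, an informed deviation by $k\ge2$ agents, comprising at most a quarter of each class, gains at most $27k^{3/2}\Gamma+24k^2e^{-d/72}T$.*

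**Theorem 2 (Individual regret).** *Suppose everyone is truthful. Under arbitrary correlation, with probability at least $1-\delta/2$, every agent $i$ receives exactly $p_i^*T$ items and*
$$\mathrm{Regret}_i(T)\le10\Gamma=O\big(\sqrt{HT\log(T/\delta)}\big).$$

In the model of [1] we have $H\le1+\log n$, so Theorems 1(a) and 2 replace $n$ by $\log n$ in both of their bounds. Since $H\le n$, their rate is also attained for independent heterogeneous agents, provided that each has one classmate.

The order $\sqrt T$ is necessary for realized regret. For two agents with i.i.d. fair-coin values, $\sum_t\max_iX_{i,t}$ falls $\Omega(\sqrt T)$ below its mean with constant probability. The next theorem shows that a linear term in Theorem 1(b) is also necessary, even against private deviations.

**Theorem 3 (Lower bound).** *Consider the symmetric case and any mechanism that maps reported values to allocations. Suppose that, for every exchangeable $\mathbf F$, each agent has expected regret at most $R$ and each private deviation has expected gain at most $\alpha$. Then*
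$$\alpha\ \ge\ 2^{-n-3}T-12\sqrt{n^32^nRT}.$$

Taking $\delta=1/T$ converts our upper bounds into bounds in expectation, at an additive cost of one. So for fixed $n$ and regret $o(T)$, the best asymptotic value of $\alpha/T$ lies between $2^{-n-3}$ and $2^{4-n}$. For both $\alpha$ and $R$ to be $\tilde O(\sqrt T)$, it is necessary that $n=\Omega(\log T)$ and sufficient that $n\ge\frac12\log_2T$.

## 5 Proof ideas

**Proof ideas for Theorem 1.**

**Step 1.** We estimate $\theta$ without the deviators' reports. An alternating sum over the ranks in a smaller market recovers the winner of the full market, up to an exponentially small remainder. Under independence, the marginal test (T4) gives a bound with no remainder.

**Step 2.** Misreporting cannot increase the true score of the winner. Deviators can therefore gain only by reducing the others' utility or by changing the shares. Test (T2) limits both effects.

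**Step 3.** Deviators may also mislead the learner. Test (T1) checks the learned policy while it is in use, so a policy with incorrect shares cannot run for long.

**Proof ideas for Theorem 2.** An agent cannot win if a classmate has both a larger offset $\lambda_j$ and a larger value. After shuffling, only the record holders of a random permutation remain in contention. There are $H$ of them on average, which is why $H$ replaces $n$. Redirecting items to agents who are behind schedule prevents the overflow of many agents from falling on one.

**Proof ideas for Theorem 3.** A parity perturbation changes the law of the maximum without changing any $(n-1)$-dimensional marginal. An informed agent can create this perturbation alone and profit from it. We then choose a distribution under which her own value reveals the information she needs.

## 6 Proof details

Fix an epoch with policy $\lambda$, and write $B=B_q$. Order each class by decreasing $\lambda_j$, and let $a_j\ge1$ be the position of $j$ in her class. Define a Euclidean norm on $\mathbb R^{2n}$ by
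$$\|(v,v')\|_*^2=\sum_ja_j(v_j^2+v_j'^2).$$
By Cauchy–Schwarz, $\|\cdot\|_1\le\sqrt{2H}\,\|\cdot\|_*$.

**Lemma 2.** *We have $\mathbb ES(\mathbf X)=\theta$ and $\|\mathbb ES^C(\mathbf X)-\theta\|_1\le\beta_C$. For every $x$, both $\|S(x)\|_*$ and $\|S^C(x)\|_*$ are at most $8$.*

Let $O_t^0$ be the outcome of $\lambda$ on the true values and the actual tags of round $t$. Let $F_j$ be the distribution function of $X_j$.

**Lemma 3.** *Condition on the history before the epoch. With probability at least $1-7e^{-3L}$, the following hold for sums over its first $m$ rounds, simultaneously for all $m$:*

- **(E1)** $\|\sum_t(S(\mathbf X_t)-\theta)\|_1\le B$.
- **(E2)** $\|\sum_t(S^C(\mathbf X_t)-\theta)\|_1\le\sqrt{|C|}\,B+\beta_Cm$ *for all* $C\neq\emptyset$.
- **(E3)** $|\sum_t\langle v,O_t^0-\theta\rangle|\le B$ *for all* $v\in\mathcal V$.
- **(E4)** $\sup_y|\sum_t(\mathbf 1\{X_{j,t}\le y\}-F_j(y))|\le B$ *for all* $j$.

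There are at most $T$ epochs, and $8Te^{-3L}\le\delta/2$. In each run we may therefore exclude one further event of probability $e^{-3L}$ per epoch, with total failure probability at most $\delta/2$.

### 6.1 Individual regret bound (Theorem 2)

The first lemma controls the learning error. The second controls the effect of the capacities.

**Lemma 4.** *Under truthful reporting, the policy of epoch $q$ satisfies $2^q\|p(\lambda)-p^*\|_1\le B_q$, except with probability $e^{-3L}$.*

**Lemma 5.** *For arbitrary reports, each agent receives at most $4\Gamma+1$ redirected items. If the detector never rejects, all shares are met exactly, and each agent loses at most $8\Gamma+1$ of her nominal wins to redirection.*

**Proof of Theorem 2.** Assume the events of Lemmas 3 and 4 in every epoch. Under truthful reporting $O_t=O_t^0$, and $\|v\|_\infty\le1$ for $v\in\mathcal V$. The triangle inequality gives:

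- (T1) from (E1) and Lemma 4;
- (T2) from (E1) and (E3);
- (T3) from (E1) and (E2);
- (T4) from (E4), since classmates have the same marginal.

So the detector never rejects. In an epoch of length $m$, (E3) shows that the nominal wins of agent $i$ are worth at least $mu_i(\lambda)-B$. By Lemmas 1(b) and 4, this is at least $mu_i^*-\frac32B$. Summing over epochs and applying Lemma 5 gives exact shares and regret at most $\frac32\Gamma+8\Gamma+1\le10\Gamma$. ∎

### 6.2 Approximate incentive compatibility (Theorem 1)

Fix a deviation by a set $C$ of $k\ge1$ agents, and assume (E1)–(E4). Sums now run over the $m$ rounds of the epoch in which an item is allocated. These sums satisfy (T1)–(T4). Define
$$\Delta_q=\Big\|\sum_t\big(S(\tilde{\mathbf X}_t)-\theta\big)\Big\|_1.$$

**Lemma 6.** *We have $\Delta_q\le3\sqrt k\,B+2\beta_Cm$. For independent coordinates and a private deviation, also $\Delta_q\le13B$, outside a further event of probability $e^{-3L}$.*

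#### 6.2.1 Short term incentive

We first bound what the deviators obtain from the policy currently in use.

**Lemma 7.** *The true value to $C$ of its nominal wins in the epoch is at most*
$$m\sum_{j\in C}u_j(\lambda)+\Delta_q+(2k+3)B.$$

#### 6.2.2 Long term incentive

However the deviators influenced $\lambda$, test (T1) gives $m\|p(\lambda)-p^*\|_1\le\Delta_q+2B$. By Lemma 1(b),
$$m\sum_{j\in C}u_j(\lambda)\le m\sum_{j\in C}u_j^*+\frac k2(\Delta_q+2B).\tag{3}$$

**Proof of Theorem 1.** By Lemma 7 and (3), the nominal wins of $C$ in epoch $q$ are worth at most $m\sum_{j\in C}u_j^*+2k\Delta_q+6kB_q$. By Lemma 5, redirected items add at most $5k\Gamma$ over the whole horizon. By Theorem 2, the truthful run gives $C$ at least $T\sum_{j\in C}u_j^*-10k\Gamma$. A union bound over the two runs shows that, with probability at least $1-\delta$, Lemma 6 applies in every epoch and
$$\text{gain}\le21k\Gamma+2k\sum_q\Delta_q.$$

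The second bound of Lemma 6 gives (a). The first gives $27k^{3/2}\Gamma+4k\beta_CT$, which is (b) when $k=1$.

For (c), the set $I$ fails to be fillable only if $|G\setminus I|<|G\cap C|\le|G|/4$ for one of the at most $k$ classes that meet $C$. Since $|G\setminus I|\sim\mathrm{Bin}(|G|,\frac13)$, Hoeffding's inequality gives $\beta_C\le6ke^{-d/72}$. ∎

## 7 Limitations and Future Directions

We treat the offline solver and the replay expectations as oracles, and make no claim about running time. Test (T3) ranges over all coalitions, although restricting it to singletons preserves everything except Theorem 1(c).

The matching lower bound concerns the symmetric case. We do not know whether the factor $\sqrt s$ in Theorem 1(b) is needed for general shares, and we have not optimized the coalition bound. Theorem 3 covers mechanisms that elicit values, as in [1]; it does not cover asking agents to report $\mathbf F$ itself. Finally, the classes must be known, and a malicious agent can still stop the mechanism.

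## A Concentration Results

We use four standard inequalities.

- **Pinelis [14].** If a Euclidean martingale starts at $0$ and has increments of norm at most $b$, then $\mathbb P(\max_{m\le N}\|M_m\|\ge a)\le2e^{-a^2/(2Nb^2)}$.
- **DKW [15].** The empirical distribution function of $m$ i.i.d. samples from $F$ satisfies $\mathbb P(\|\hat F-F\|_\infty>a)\le2e^{-2ma^2}$.
- **Symmetrization and Massart's lemma [16].** Suppose a class of $[-1,1]$-valued functions has at most $N$ restrictions to any $m$ points. For i.i.d. $Z_t$, we have $\mathbb E\sup_f\big(\frac1m\sum_tf(Z_t)-\mathbb Ef\big)\le2\sqrt{2\log N/m}$.
- **McDiarmid [16].** Suppose changing one of $m$ independent inputs changes a function by at most $2/m$. Then the function exceeds its mean by more than $a$ with probability at most $e^{-ma^2/2}$.

### A.1 Proof of Lemma 2

**Expectations.** By exchangeability within classes, a replay of $\mathbf X\sim\mathbf F$ on a fillable set $I$ gives its members values distributed as $(X_j)_{j\in I}$. We may therefore compute expectations with each agent holding her own value. In particular, $\mathbb ES(\mathbf X)=\theta$.

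Let $C=\{i\}$. Let $\theta_r$ be the expected outcome when the member of rank $r$ in the whole class $G$ competes against the agents outside $G$. Then $\theta_0=\theta$ and $\|\theta_r\|_1\le2$.

The member of rank $r$ in $I\cap G$ has rank $r$ in $G$ if the deleted member has rank greater than $r$. Otherwise she has rank $r+1$. Hence
$$s\,\mathbb EA_r(\mathbf X)=(s-1-r)\theta_r+(r+1)\theta_{r+1}.$$
Dividing by $(s-1)\binom{s-2}r$ gives
$$\frac{s\,\mathbb EA_r(\mathbf X)}{(s-1)\binom{s-2}r}=\frac{\theta_r}{\binom{s-1}r}+\frac{\theta_{r+1}}{\binom{s-1}{r+1}}.$$
The alternating sum over $r<h$ telescopes, so
$$\mathbb ES^{\{i\}}(\mathbf X)=\theta-\mathbb E_h\bigg[\frac{(-1)^h\theta_h}{\binom{s-1}h}\bigg].$$
This proves the bias bound for constant $h$.

In the symmetric case the remainder is $2^{1-n}\sum_{r=0}^{n-1}(-1)^r\theta_r$. Since $\lambda=0$, we have $\theta_r=\frac1n(\mathbf 1,c_r\mathbf 1)$, where $c_r\in[0,1]$ is the mean of the $(r+1)$-th largest value. The $c_r$ are nonincreasing, so both $\sum_r(-1)^r$ and $\sum_r(-1)^rc_r$ lie in $[0,1]$. The remainder thus has $\ell_1$ norm at most $2^{2-n}$.

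Now let $|C|\ge2$, and first ignore the fillability restriction. The agent of rank $r$ in $[n]$ belongs to $I$ with probability $2/3$. Given this, her rank in $I$ is $\mathrm{Bin}(r,\frac23)$. Her expected weight in (2) is therefore
$$\tfrac32\cdot\tfrac23\cdot\big(\tfrac13-\tfrac23\cdot\tfrac12\big)^r=\mathbf 1\{r=0\}.$$
So the unrestricted expression has mean $\theta$. Each realization has $\ell_1$ norm at most $\frac32\cdot2\sum_r2^{-r}=6$. Discarding the unfillable sets changes the mean by at most $\beta_C$.

**Norms.** In either definition of $A_r(x)$, the selected agent has rank at most $r$ among her classmates in $I$. Let $\tau_j$ be the probability that $I$ is fillable, $j\in I$, and $j$ has such a rank. Then $\sum_{j\in G}\tau_j\le r+1$ for every class $G$.

Take classmates $j',j$ with $a_{j'}<a_j$, and exchange their membership in $I$, their values and their tags. This preserves the law of the replay. It weakly raises the score attached to the old value of $j$, and weakly lowers the score attached to the old value of $j'$, if she had one. Hence $\tau_{j'}\ge\tau_j$, and so $\tau_j\le(r+1)/a_j$.

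Let $\rho_j\le\tau_j$ be the probability that $j$ is selected. Since $\sum_j\rho_j\le1$,
$$\|A_r(x)\|_*^2\le2\sum_ja_j\rho_j^2\le2(r+1).$$
The same argument with $r=0$ gives $\|S(x)\|_*\le\sqrt2$.

Next we check that $\mathbb P(h>r)/\binom{s-2}r\le2^{-r}$. For $r\le(s-2)/2$ this follows from $\binom{s-2}r\ge2^r$. For larger $r$ the ratio vanishes when $h$ is constant. When $h$ is binomial, it is at most
$$(s-1-r)\,2^{1-s}\,\frac{\binom{s-1}{r+1}}{\binom{s-2}r}\le2(s-1-r)2^{1-s}\le2^{-r}.$$
Thus the coefficient of $A_r$ in (1) or (2) has absolute value at most $2^{1-r}$. By Cauchy–Schwarz,
$$\|S^C(x)\|_*\le2\sqrt2\,\Big(\sum_r2^{-r}\Big)^{1/2}\Big(\sum_r(r+1)2^{-r}\Big)^{1/2}\le8.\qquad∎$$

### A.2 Proof of Lemma 3

Given the past, $\lambda$ is fixed, and the true values and tags of the epoch are i.i.d. across rounds. Consider any martingale whose increments have $\|\cdot\|_*\le16$. Pinelis' inequality gives, for $k\ge1$,
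$$\mathbb P\Big(\max_{m\le2^q}\|M_m\|_1>\sqrt k\,B\Big)\le2\exp\Big(-\frac{kB^2}{1024\,H\,2^q}\Big)=2e^{-4kL}.\tag{4}$$

Recall that $e^L\ge2T\ge2n$. By Lemma 2 and (4), event (E2) fails with probability at most $\sum_{k\ge1}2n^ke^{-4kL}\le3e^{-3L}$.

Event (E1) fails with probability at most $2e^{-4L}$. So does each of the $2n+1$ conditions in (E3), whose scalar increments are bounded by $2$. Together these contribute at most $3e^{-3L}$.

Finally, DKW and a union bound over $j$ and $m$ show that (E4) fails with probability at most $2nTe^{-5L}\le e^{-3L}$. ∎

## B Proofs for Theorem 2

### B.1 Proof of Lemma 4

The claim is immediate for $q=0$, and in the symmetric case, where $p(0)=p^*$. Otherwise the learner uses $m=2^{q-1}$ independent samples and chooses $\lambda$ with $\frac1m\sum_tS^{\mathrm p}_\lambda(\mathbf X_t)=p^*$. So it suffices to bound
$$Y=\sup_\lambda\Big\|\frac1m\sum_tS^{\mathrm p}_\lambda(\mathbf X_t)-p(\lambda)\Big\|_1.$$
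Permuting $\lambda$ within classes does not change this norm. We may thus restrict to $\lambda$ that is nonincreasing in the agents' indices within each class.

Generate a replay as follows. Attach tags to the values, obtaining a tagged vector $Z$. Sort the tagged values within each class. Then assign them to the agents by independent uniform permutations, one per class, jointly denoted by $\sigma$.

Call an agent a *record* if she receives a higher tagged value than all earlier members of her class. The set of records depends only on $\sigma$, and the winner is almost surely a record. The $a$-th member of a class is a record with probability $1/a$. So the number $\nu$ of records has mean $H$.

For $b\in\{-1,1\}^n$, let $f_{\sigma,\lambda,b}(Z)=b_j$, where $j$ is the record with the highest score and ties are broken by index. Write the $\ell_1$ norm as a maximum over $b$, and move the averages over $\sigma$ and the tags outside the supremum. This gives
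$$\mathbb EY\le\mathbb E_\sigma\,\mathbb E_{Z_1,\dots,Z_m}\sup_{\lambda,b}\Big(\frac1m\sum_tf_{\sigma,\lambda,b}(Z_t)-\mathbb E_Zf_{\sigma,\lambda,b}(Z)\Big).$$

Fix $\sigma$ and $m$ tagged vectors. All comparisons between records are determined by the signs of $m\binom\nu2$ affine functions of the records' offsets $\ell_j$, and of equally many affine functions of their offsets $\mu_j$.

The maximum number $c(N,\nu)$ of sign vectors in $\{-,0,+\}^N$ taken by $N$ affine functions on $\mathbb R^\nu$ is at most $(2N+1)^\nu$. This follows by induction from $c(N,\nu)\le c(N-1,\nu)+2c(N-1,\nu-1)$. So our function class has at most $2^\nu(m\nu^2)^{2\nu}\le T^{7\nu}$ restrictions to the sample.

Massart's lemma and Jensen's inequality now give $\mathbb EY\le2\sqrt{14HL/m}$. By McDiarmid's inequality, except with probability $e^{-3L}$,
$$Y\le2\sqrt{14HL/m}+\sqrt{6L/m}\le10\sqrt{HL/m}.$$
Hence $2^qY\le B_q$. ∎

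### B.2 Proof of Lemma 5

Let $W_j(t)$ count the nominal wins of $j$ through round $t$. If an item is allocated in round $t$, the tests were passed in that round and at the end of each earlier epoch. Tests (T1) and (T2) then give
$$|W_j(t)-p_j^*t|\le4\Gamma.$$

Suppose $j$ receives $D_j\ge1$ redirected items, the last in round $t$. Before that round she held fewer than $p_j^*t\le p_j^*T$ items, so all her nominal wins so far were delivered. Therefore $W_j(t)+D_j<p_j^*t+1$, and $D_j\le4\Gamma+1$.

If the detector never rejects, all $T$ items are allocated and no capacity is exceeded. Every capacity is then met exactly. Agent $j$ loses $W_j(T)+D_j-p_j^*T\le8\Gamma+1$ nominal wins. ∎

## C Proofs for Theorem 1

### C.1 Proof of Lemma 6

Agents outside $C$ are truthful, so $S^C(\tilde{\mathbf X}_t)=S^C(\mathbf X_t)$. Adding (T3) and (E2) gives the first bound.

For the second, let $C=\{i\}$ and $\psi(y)=\mathbb E\,S(y,\mathbf X_{-i})$. Independence gives $\mathbb E\psi(X_i)=\theta$. Under a private deviation, $\mathbf X_{-i,t}$ is independent of the past and $\tilde X_{i,t}$ taken together. So $S(\tilde{\mathbf X}_t)-\psi(\tilde X_{i,t})$, set to zero after termination, is a martingale difference with $\|\cdot\|_*\le16$. By (4), except with probability $2e^{-4L}\le e^{-3L}$,
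$$\Big\|\sum_t\big(S(\tilde{\mathbf X}_t)-\psi(\tilde X_{i,t})\big)\Big\|_1\le B.\tag{5}$$

Agent $i$ has a truthful classmate. So (T4) and (E4) give
$$\sup_y\Big|\sum_t\big(\mathbf 1\{\tilde X_{i,t}\le y\}-F_i(y)\big)\Big|\le3B.$$
Taking limits gives the same bound for open half-lines. Integrating over level sets, every monotone $\phi:[0,1]\to[0,1]$ satisfies
$$\Big|\sum_t\phi(\tilde X_{i,t})-m\,\mathbb E\phi(X_i)\Big|\le3B.$$

Now fix the other values, the permutation and the tags in a replay, and let $y$ increase. The outcome is constant until the agent $j$ holding $y$ becomes the winner, and equals $o(j,y)$ from then on. Thus at most four of its coordinates are ever nonzero, and each is monotone with values in $[0,1]$. Since $\psi$ is an average of such functions,
$$\Big\|\sum_t\big(\psi(\tilde X_{i,t})-\theta\big)\Big\|_1\le12B.$$
Adding (5) proves the claim. ∎

### C.2 Proof of Lemma 7

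Let $v_C=v_0-\sum_{j\in C}(0,\mathbf e_j)$. This is a signed sum of $k+1$ members of $\mathcal V$, and $\|v_C\|_\infty\le1$. Agents outside $C$ report their true values, so
$$\langle v_C,O_t\rangle=\ell_{w_t}+X_{w_t,t}\mathbf 1\{w_t\notin C\}.$$
Also $X_{w_t,t}+\ell_{w_t}\le\max_j(X_{j,t}+\ell_j)=\langle v_0,O_t^0\rangle$. Subtracting,
$$X_{w_t,t}\mathbf 1\{w_t\in C\}\le\langle v_0,O_t^0\rangle-\langle v_C,O_t\rangle.$$

By (E3), the first term sums to at most $m\langle v_0,\theta\rangle+B$. By (T2) and the definition of $\Delta_q$,
$$\sum_t\langle v_C,O_t\rangle\ge m\langle v_C,\theta\rangle-\Delta_q-2(k+1)B.$$
The lemma follows because $\langle v_0-v_C,\theta\rangle=\sum_{j\in C}u_j(\lambda)$. ∎

## D Proof of Theorem 3

**Step 1: two distributions with the same $(n-1)$-dimensional marginals.** For $z\in[0,1]^n$, let $M_i=\max_{j\ne i}z_j$. Let $J(M)$ be the middle third of the interval between $M$ and $\frac12$. Define, almost everywhere,
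$$b_i(z)=n(1-M_i)\,\frac{\mathbf 1\{z_i\in J(M_i)\}}{|J(M_i)|}.$$
This is a probability density, because the maximum of $n-1$ uniform variables has mean $1-1/n$. Let $\chi=1$ on $[0,\frac12]$ and $\chi=-1$ on $(\frac12,1]$. Let $P$ and $Q$ have the symmetric densities
$$f=\frac12+\frac1{2n}\sum_ib_i,\qquad f'=f+\frac12\prod_j\chi(z_j).$$
Since $\int\chi=0$, their $(n-1)$-dimensional marginals agree.

Put $\eta=2^{-n-3}$. Valuations are obtained by applying the strictly increasing map
$$\varphi(z)=(1-\eta)\mathbf 1\{z>\tfrac12\}+\eta z$$
to each coordinate. Call the resulting distributions $P_\varphi$ and $Q_\varphi$.

**Step 2: an informed deviation.** Let $\mathbf Z\sim P$ and fix an agent $i$. Write $y=\mathbf Z_{-i}$, $M=\max_jy_j$ and $\zeta(y)=\prod_j\chi(y_j)$. Given $y$, the agent applies the increasing quantile map from the conditional law of $Z_i$ under $P$ to its conditional law under $Q$. If the result is $V$, she reports $\varphi(V)$. The report vector then has law $Q_\varphi$. This rule uses only her own value and the multiset of the other values.

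We first evaluate this deviation when the highest report wins. Put
$$a=\int_M^1f(z,y)\,dz,\qquad c=\int_{1/2}^1f(z,y)\,dz,$$
$$a'=\int_M^1f'(z,y)\,dz=a-\tfrac12\zeta(y)\min\{M,1-M\}.$$
Since the quantile map is increasing, the event that $i$ wins and $Z_i>\frac12$ has probability $\int\min\{a',c\}\,dy$. Under truthful reporting, its probability is $\int\min\{a,c\}\,dy$.

The term $b_i/(2n)$ of $f$ puts mass $(1-M)/2$ between $M$ and $\frac12$. So $|a-c|\ge(1-M)/2\ge|a'-a|$. If $M<\frac12$, both minima therefore equal $c$. If $M>\frac12$, they equal $a'$ and $a$ respectively.

For $x\ge\frac12$ we have $\int_{M\le x}\zeta(y)\,dy=(1-x)^{n-1}$. Hence the probability increases by
$$-\frac12\int_{M>1/2}\zeta(y)(1-M)\,dy=\frac{n-1}2\int_{1/2}^1(1-x)^{n-1}dx=\frac{n-1}{2n}\,2^{-n}\ge2\eta.$$
Since $|\varphi(z)-\mathbf 1\{z>\frac12\}|\le\eta/2$, her expected utility per round increases by at least $\eta$. It is thus at least $\omega+\eta$, where $\omega=\frac1n\mathbb E_{P_\varphi}\max_jX_j$.

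**Step 3: the mechanism usually selects the highest report.** Let $\mathrm{gap}(z)$ be the difference between the two largest coordinates of $z$. Under the uniform law, $\mathbb P(\mathrm{gap}\le\gamma)\le n\gamma$.

Under $b_i$, a gap of at most $\gamma$ requires either that the two largest entries of $y$ are within $\gamma$, or that $|M-\frac12|\le3\gamma$. The density of $y$ is at most $n$, so these events have total probability at most $7n^2\gamma$. Since $f'\le1+\frac1{2n}\sum_ib_i$, we get $Q(\mathrm{gap}\le\gamma)\le4n^2\gamma$.

In the symmetric case the benchmark awards the item to the highest value. So the truthful run on $Q_\varphi$ has expected welfare loss at most $nR$. Call a round *wrong* if the highest report does not receive the item. A wrong round loses at least $\eta\cdot\mathrm{gap}$. The expected number of wrong rounds is therefore at most
$$\inf_{\gamma>0}\Big(4n^2\gamma T+\frac{nR}{\eta\gamma}\Big)=4\sqrt{n^3RT/\eta}\le12\sqrt{n^32^nRT}.$$

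Under the deviation, the reports and allocations have the same joint law as in that run. So agent $i$ earns at least $T(\omega+\eta)-12\sqrt{n^32^nRT}$ in expectation. Some agent has expected utility at most $T\omega$ in the truthful run on $P_\varphi$; choose $i$ to be that agent. Her expected gain is at least
$$\eta T-12\sqrt{n^32^nRT}.\tag{6}$$

**Step 4: making the deviation private.** Draw a catalog of $K$ independent vectors from $P_\varphi$. Given the catalog, let $\mathbf F_K$ choose one of them uniformly and permute its coordinates uniformly. This distribution is exchangeable.

Almost surely all $nK$ entries are distinct, so an agent's own value identifies the multiset of the other values. Under $\mathbf F_K$, the rule of Step 2 is therefore a private deviation, and its expected gain is at most $\alpha$.

Now average over the catalog. The probability that some catalog vector is chosen twice in $T$ rounds is at most $T^2/K$. Conditional on no repetition, the valuation vectors are i.i.d. from $P_\varphi$. Gains lie in $[-T,T]$, so (6) is at most $\alpha+2T^3/K$. Let $K\to\infty$. ∎

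## E Auxiliary Proofs

**Proof of Lemma 1(a).** Define $\Psi(\ell)=\mathbb E\max_j(X_j+\ell_j)-\langle\ell,p^*\rangle$. This function is continuous, invariant under common shifts, and at least $(\min_jp_j^*)(\max_j\ell_j-\min_j\ell_j)$. So it has a minimizer $\ell$.

Let $\mathcal J$ be the random set of maximizers of $X_j+\ell_j$. The derivative of $\Psi$ in the direction $\mathbf 1_A$ is nonnegative, so
$$\mathbb P(\mathcal J\cap A\ne\emptyset)\ge\sum_{j\in A}p_j^*\qquad\text{for all }A\subseteq[n].\tag{7}$$

Next define $\Phi(\mu)=\mathbb E\max_{j\in\mathcal J}(\xi_j+\mu_j)-\langle\mu,p^*\rangle$, which is also continuous and shift invariant. Suppose the coordinates of $\mu$ in a set $A$ exceed all the others by more than $1$. By (7), lowering them together until the gap is $1$ does not increase $\Phi$. So $\Phi$ attains its global minimum at some $\mu\in[0,n]^n$.

The maximizing agent in $\Phi$ is almost surely unique. Hence $\Phi$ is differentiable, with gradient $p(\lambda)-p^*$ for $\lambda=(\ell,\mu)$. This gradient vanishes at the minimum.

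Every agent wins with positive probability, so $|\ell_i-\ell_j|\le1$ for all $i,j$, and we can shift $\ell$ into $[0,1]^n$. Finally, every feasible $\pi$ satisfies
$$\mathbb E X_{\pi(\mathbf X)}+\langle\ell,p^*\rangle\le\mathbb E\max_j(X_j+\ell_j),$$
and our policy attains equality. ∎

**Proof of Lemma 1(b).** Let $w$ and $w'$ be the winners under $\lambda$ and $\lambda'$, with common values and tags. Put $\kappa_i=\lambda_i'-\lambda_i$. If $w\ne w'$, adding the two winning inequalities shows that $\kappa_{w'}>\kappa_w$ in the lexicographic order.

Fix $j$ and let $A=\{i:\kappa_i>\kappa_j\}$. Then $w\in A$ implies $w'\in A$. Also, $w=j\ne w'$ implies $w\notin A$ and $w'\in A$. Hence
$$\mathbb P(w=j\ne w')\le\mathbb P(w'\in A)-\mathbb P(w\in A)\le\tfrac12\|p(\lambda)-p(\lambda')\|_1.$$
Values lie in $[0,1]$, so the left side is at least $u_j(\lambda)-u_j(\lambda')$. Exchanging $\lambda$ and $\lambda'$ completes the proof. ∎
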